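\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\DD{\mathbb{D}}
\def\Id{\mathrm{Id}}
\def\mypar#1{\medskip\noindent{\bf #1}}

\title{A First-Order Perspective on\\ Non-Contrastive Self-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-contrastive self-supervised models are often trained with a {\em stop
gradient} or an {\em exponential moving average}. Answering a conjecture of
\citet{Grill20}, \citet{Ponce26} proved that, for generic data, the field that
drives these procedures is not the gradient of {\em any} smooth function. We
give a shorter proof of this theorem, for the same nonlinear networks, that
uses no second derivative and no auxiliary result. A potential could differ
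from the original objective only by a function of the encoder. Switching the
predictor off then yields a linear equation that the data distribution must
satisfy, and a single pair of views violates it. The same device shows that
the joint student/teacher update of the moving average procedure is not a
gradient step for {\em any} data.
\end{abstract}

\section{Introduction}
{\em Non-contrastive self-supervised learning} trains an encoder so that the
code of one view of a data point can be predicted from the code of another. A
constant encoder solves this task perfectly, a failure known as {\em
collapse}. SimSiam~\citep{Chen21} and BYOL~\citep{Grill20} counter it by not
differentiating the target code. They compute that code with a {\em teacher},
which is either the current encoder held fixed ({\em stop gradient}, or {\em
SG}) or a running average of past encoders ({\em exponential moving average},
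or {\em EMA}).

\mypar{Problem statement.}
Once part of the gradient has been discarded, is the rest the gradient of some
other objective? \citet{Grill20} conjectured that it is not. The central
optimization result of \citet[Proposition~3.2]{Ponce26} confirms this in
general\footnote{As in their work, {\em in general} refers to the data: the
exceptional distributions satisfy a specific equation, and arbitrarily small
perturbations break it. Proposition~\ref{prop:main} makes both points
precise.} for the squared loss and all nonzero smooth networks with a linear
last layer. Our aim is a simpler proof of that theorem.

\mypar{Main contributions.}
\begin{itemize}
\item[(1)] We prove the theorem in full (Proposition~\ref{prop:main}) from the
chain rule and the fact that a function with zero gradient is constant. The
networks need only be $C^1$.
\item[(2)] The same observations give two complements that hold for {\em all}
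data. The joint EMA update is not a gradient step
(Proposition~\ref{prop:ema}) and, with weight decay, no nonzero equilibrium of
SG or EMA is a critical point of the original objective
(Proposition~\ref{prop:crit}).
\end{itemize}
The proofs are collected in the appendix. That of (1) takes three short
paragraphs and relies only on the definitions of Section~\ref{sec:setting}.

\subsection{Related work}
The closest work is that of \citet{Ponce26}, whose proof is the only one we
know of. It has three stages. They first compute the cross derivatives of the
update field, cancel two tensors of second derivatives of the networks, and
apply Schwarz's theorem to obtain an obstruction, the mean of a product of two
Jacobians. They then show by contradiction, in a separate proposition, that
this product is not identically zero. Finally, they bound its mean from below
under a mixture of the data with a localized distribution. We keep two of
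their ideas: the mixture, and the use of the last layer of the encoder to send
a given input to a prescribed code. What changes is the obstruction. Ours is
obtained without differentiating the field, and its integrand is the outer
product of two vectors, so it is nonzero as soon as they are.

The dynamics of SG and EMA were studied for linear networks by
\citet{Tian21}. \citet{Arbel26} treat nonparametric encoders with an optimal
linear predictor. They quote the theorem above and construct a Lyapunov
function for their variant. Non-gradient updates also occur in flow map
learning~\citep{Goldstein26,Shen26}, and have long been known in reinforcement
learning~\citep{Barnard93,Nota20}.

Subtracting a partial antiderivative from a putative potential, as we do
below, is the textbook method for exact differential equations. It is also
familiar from potential games~\citep{Monderer96}, where a player's payoff and
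the potential differ by a term that this player does not control.

\section{Problem setting}\label{sec:setting}
We use the setting of \citet{Ponce26}. The encoder $f_\theta:\RR^m\to\RR^n$
and the predictor $g_\psi:\RR^n\to\RR^n$ end with a linear layer:
\[
f_\theta(x)=A\,\phi_U(x),\quad \theta=(A,U)\in\RR^p,\qquad
g_\psi(z)=B\,h_V(z),\quad \psi=(B,V)\in\RR^q .
\]
Here $A$ and $B$ are matrices, and $\phi$ and $h$ are arbitrary vector-valued
$C^1$ functions of their parameters and inputs. In particular, $g_0=0$. Given
a weight decay $\lambda\ge0$ and a distribution $\DD$ of pairs of views
$(x,y)$, the objective with teacher parameters $\xi\in\RR^p$ is
\[
\bar F(\theta,\psi,\xi)=\tfrac12\,\EE_\DD\|g_\psi(f_\theta(x))-f_\xi(y)\|^2
+\tfrac\lambda2\left(\|\theta\|^2+\|\psi\|^2\right),
\]
and the original objective is
$\bar E(\theta,\psi)=\bar F(\theta,\psi,\theta)$. By a {\em data
distribution} we mean one for which $\bar F$ is finite and differentiable,
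with a gradient that can be computed under the expectation, as is implicitly
assumed by \citet{Ponce26}. Compactly supported distributions qualify, and so
do finite mixtures of data distributions.

\mypar{EMA algorithm.} With step sizes $\mu,\nu>0$ and momentum $\alpha\ne1$,
one iteration maps $(\theta,\psi,\xi)$ to
\[
\theta^+=\theta-\mu\nabla_\theta\bar F(\theta,\psi,\xi),\qquad
\psi^+=\psi-\nu\nabla_\psi\bar F(\theta,\psi,\xi),\qquad
\xi^+=\alpha\xi+(1-\alpha)\theta^+ .
\]

\mypar{SG algorithm.} One iteration maps $(\theta,\psi)$ to
$(\theta-\mu P,\psi-\nu Q)$, where
\[
P(\theta,\psi)=\nabla_\theta\bar F(\theta,\psi,\xi)\big|_{\xi=\theta},\qquad
Q(\theta,\psi)=\nabla_\psi\bar F(\theta,\psi,\xi)\big|_{\xi=\theta}.
\]
The field $(P,Q)$ also drives the EMA student when $\xi=\theta$, and its zeros
are the equilibria of both algorithms. A {\em potential} is a differentiable
function $L:\RR^{p+q}\to\RR$ such that $\nabla L=(P,Q)$.

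\section{An optimization perspective}
\subsection{The update field has no potential}
The following is Proposition~3.2 of \citet{Ponce26}, with its genericity made
explicit.

\begin{proposition}\label{prop:main}
Suppose that $f_{\theta_0}(x_0)\ne0$ and $g_{\psi_0}(z_0)\ne0$ for some
$\theta_0$, $x_0$, $\psi_0$ and $z_0$. Then, in general, $(P,Q)$ has no
potential. More precisely:
\begin{itemize}
\item[(a)] There is a continuous matrix-valued function $M(x,y)$, independent
of the data and nonzero at $(x_0,x_0)$, such that $\EE_\DD M=0$ for every data
distribution $\DD$ under which a potential exists.
\item[(b)] Let $\DD$ be any data distribution, and let $\DD'$ be any
distribution supported in a small enough ball around $(x_0,x_0)$. A potential
exists under $\DD_\epsilon=(1-\epsilon)\DD+\epsilon\DD'$ for at most one
$\epsilon$ in $[0,1]$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof sketch]
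The predictor is trained with the true gradient of $\bar E$, so $\bar E-L$
cannot depend on $\psi$. Comparing its gradients in $A$ at $\psi$ and at $0$
gives
\begin{equation}\label{eq:key}
\EE_\DD\left[g_\psi(f_\theta(x))\,\phi_U(y)^T\right]=0
\qquad\text{for all $\theta=(A,U)$ and $\psi$.}
\end{equation}
We take for $M$ this integrand, with parameters that make both factors nonzero
at $(x_0,x_0)$.
\end{proof}

In particular, if $\DD$ admits a potential, then no $\DD_\epsilon$ with
$\epsilon>0$ does. For $\DD'$ uniform on a ball, this is the perturbation
statement established by \citet{Ponce26}. One may also take for $\DD'$ the
point mass at $(x_0,x_0)$. Among distributions on a fixed compact set
containing that point, the condition $\EE_\DD M\ne0$ is therefore dense for
the weak topology, and it is open since $M$ is continuous.

Equation~(\ref{eq:key}) also shows that there are no exceptional data at all
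when both last layers have a bias, that is, when $\phi$ and $h$ each have a
coordinate equal to $1$. Indeed, $g_\psi$ can then be chosen to be a nonzero
constant vector, and this vector is a column of the matrix in
Eq.~(\ref{eq:key}).

\subsection{Two complements valid for all data}
The conjecture of \citet{Grill20} concerns a loss in the student and teacher
parameters jointly. In the present setting, switching the predictor off
settles this form of the question too.

\begin{proposition}\label{prop:ema}
Suppose that $\mu\lambda\ne1$. Whatever the data distribution, there is no
differentiable function $L(\theta,\psi,\xi)$ such that the EMA iteration
satisfies $\theta^+=\theta-a\nabla_\theta L$ and $\xi^+=\xi-c\nabla_\xi L$
everywhere, for some constants $a,c>0$.
\end{proposition}

\citet[Proposition~3.1]{Ponce26} also compare the equilibria of the two
algorithms with the critical points of $\bar E$, by perturbing the data in a
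linear example. The comparison can be made directly for all networks.

\begin{proposition}\label{prop:crit}
Suppose that $\lambda>0$. Whatever the data distribution, no equilibrium
$(\theta,\psi)\ne(0,0)$ of SG or EMA is a critical point of $\bar E$. In
particular, none is a minimum of $\bar E$, collapsed or otherwise.
\end{proposition}

The origin is always an equilibrium, and we do not claim that the iterates
avoid it.

\section{The linear case}
Take $f_\theta(x)=Ax$, $f_\xi(y)=Cy$ and $g_\psi(z)=Bz$, and let
$\Sigma=\EE[xx^T]$ and $T=\EE[yx^T]$.

\mypar{The obstruction is exact.}
Equation~(\ref{eq:key}) reads $BAT^T=0$ for all $A$ and $B$, that is, $T=0$.
This agrees with the necessary condition that \citet{Ponce26} find in this
case. Conversely, when $T=0$, the cross term of $\bar F$ vanishes and
$\frac12\EE\|BAx\|^2+\frac\lambda2(\|A\|^2+\|B\|^2)$ is a potential. The words
``in general'' therefore cannot be removed from Proposition~\ref{prop:main}.

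\mypar{A remark on stability.}
\citet[Proposition~4.10]{Ponce26} separately state that the equilibria of the
linear dynamics are, in general, asymptotically stable. We neither use nor
reprove this statement, which needs amending if nearby trajectories are to
converge to the equilibrium itself, as their definition requires. Indeed,
\[
P=B^TR+\lambda A,\qquad Q=RA^T+\lambda B,\qquad\text{where } R=BA\Sigma-AT,
\]
so every rotation $O$ maps an equilibrium $(A,B)$ to an equilibrium
$(OA,OBO^T)$. For $n\ge2$, equilibria with $A\ne0$ are thus never isolated.
For $\lambda>0$, they exist on an open set of moments $(\Sigma,T)$. To see
this, let $N(b)=b^2\Sigma-bT+\lambda\Id$. Near $\Sigma=\Id$ and
$T=\mathrm{diag}(3\sqrt\lambda,0,\dots,0)$, we have
$\det N(0)>0>\det N(\sqrt\lambda)$, so $w^TN(b)=0$ for some $b>0$ and some
unit vector $w$. For any unit vector $e$, the matrices $A=b\,ew^T$ and
$B=b\,ee^T$ then give $R=-\lambda ew^T$ and $P=Q=0$.

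\section{Conclusions}
Two features of the architecture explain why SG and EMA do not follow a
gradient: the predictor receives the true gradient of the original objective,
and it can be switched off. A potential can then exist only if every
prediction made from one view is orthogonal, in the mean, to every feature of
the other view. Like the original theorem, this concerns Euclidean gradients
and the squared loss. It does not exclude Lyapunov functions, and it leaves
open the convergence of the two algorithms.

\begin{thebibliography}{10}

\bibitem[Arbel et~al.(2026)]{Arbel26}
M.~Arbel, B.~Terver, and J.~Ponce.
PEIRA: Learning predictive encoders through inter-view regressor alignment.
arXiv:2605.17671, 2026.

\bibitem[Barnard(1993)]{Barnard93}
E.~Barnard.
Temporal-difference methods and Markov models.
{\em IEEE Transactions on Systems, Man, and Cybernetics}, 23(2):357--365, 1993.

\bibitem[Chen and He(2021)]{Chen21}
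X.~Chen and K.~He.
Exploring simple Siamese representation learning.
In {\em CVPR}, 2021. arXiv:2011.10566.

\bibitem[Goldstein et~al.(2026)]{Goldstein26}
M.~Goldstein, A.~Uppal, R.~Singhal, A.~Puli, and R.~Ranganath.
Flow map learning via nongradient vector flow.
arXiv:2607.26398, 2026.

\bibitem[Grill et~al.(2020)]{Grill20}
J.-B. Grill, F.~Strub, F.~Altch\'e, C.~Tallec, P.~H. Richemond, et~al.
Bootstrap your own latent: A new approach to self-supervised learning.
In {\em NeurIPS}, 2020. arXiv:2006.07733.

\bibitem[Monderer and Shapley(1996)]{Monderer96}
D.~Monderer and L.~S. Shapley.
Potential games.
{\em Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem[Nota and Thomas(2020)]{Nota20}
C.~Nota and P.~S. Thomas.
Is the policy gradient a gradient?
In {\em AAMAS}, 2020.

\bibitem[Ponce et~al.(2026)]{Ponce26}
J.~Ponce, B.~Terver, M.~Hebert, and M.~Arbel.
Dual perspectives on non-contrastive self-supervised learning.
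In {\em ICLR}, 2026. arXiv:2507.01028.

\bibitem[Shen et~al.(2026)]{Shen26}
M.~W. Shen, M.~Goldstein, Z.~Wang, A.~Puli, and R.~Ranganath.
How I learned to stop worrying and love StopGrads: Stationarity, convergence,
and a case study on flow map learning.
arXiv:2609.16222, 2026.

\bibitem[Tian et~al.(2021)]{Tian21}
Y.~Tian, X.~Chen, and S.~Ganguli.
Understanding self-supervised learning dynamics without contrastive pairs.
In {\em ICML}, 2021. arXiv:2102.06810.

\end{thebibliography}

\appendix
\section{Proofs}
We write $u=g_\psi(f_\theta(x))$ for the prediction, $v=A\phi_U(y)$ for the
target, and $P_A$ for the block of $P$ that corresponds to $A$.

\subsection*{Proof of Proposition~\ref{prop:main}}
Since $\bar E(\theta,\psi)=\bar F(\theta,\psi,\theta)$, the gradient of
$\bar E$ is $(P,Q)$ plus the derivative through the target $v$:
\begin{equation}\label{eq:chain}
\nabla_\psi\bar E=Q,\qquad
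\nabla_A\bar E=P_A+\EE_\DD\left[(v-u)\,\phi_U(y)^T\right].
\end{equation}
Let $L$ be a potential. By the first identity, $\bar E-L$ does not depend on
$\psi$. Neither, then, does its gradient in $A$, which is
$\EE_\DD[(v-u)\phi_U(y)^T]$ by the second identity. Replacing $\psi$ by $0$
turns $u$ into $0$ and changes nothing else in this expression. Hence
$\EE_\DD[u\,\phi_U(y)^T]=0$ for all $\theta$ and $\psi$, which is
Eq.~(\ref{eq:key}).

Write $\theta_0=(A_0,U_0)$. The vector $\phi_{U_0}(x_0)$ is nonzero because
$f_{\theta_0}(x_0)$ is, so some matrix $A_1$ maps it to $z_0$. Let $M(x,y)$ be
the integrand of Eq.~(\ref{eq:key}) for $\theta=(A_1,U_0)$ and $\psi=\psi_0$.
It is continuous, and
\[
M(x_0,x_0)=g_{\psi_0}(z_0)\,\phi_{U_0}(x_0)^T\ne0 ,
\]
as the outer product of two nonzero vectors. This proves (a).

By continuity, some entry of $M$ keeps a strict sign on a ball around
$(x_0,x_0)$, so $\EE_{\DD'}M\ne0$ for every $\DD'$ supported in that ball. The
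function $\epsilon\mapsto\EE_{\DD_\epsilon}M$ is affine and nonzero at
$\epsilon=1$, so it vanishes at most once. Together with (a), this proves (b).
\hfill\qed

\subsection*{Proof of Proposition~\ref{prop:ema}}
At $\psi=0$ the prediction vanishes for every $\theta$, so
$\nabla_\theta\bar F=\lambda\theta$, and $L$ would satisfy
\[
a\nabla_\theta L(\theta,0,\xi)=\mu\lambda\theta,\qquad
c\nabla_\xi L(\theta,0,\xi)=(1-\alpha)\left(\xi-(1-\mu\lambda)\theta\right).
\]
By the first equation, $L(\theta,0,\xi)-\mu\lambda\|\theta\|^2/(2a)$ depends
only on $\xi$. Thus $\nabla_\xi L(\theta,0,\xi)$ does not depend on $\theta$,
which contradicts the second equation since $(1-\alpha)(1-\mu\lambda)\ne0$.
\hfill\qed

\subsection*{Proof of Proposition~\ref{prop:crit}}
We pair each last layer with its own gradient, in the spirit of the norm decay
argument for linear networks of \citet[Theorem~2]{Tian21} and
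\citet[Lemma~4.3]{Ponce26}. At an equilibrium that is also a critical point of
$\bar E$, Eq.~(\ref{eq:chain}) and the $B$ block of $Q=0$ give
\[
\EE\left[(v-u)\,\phi_U(y)^T\right]=0,\qquad
\EE\left[(u-v)\,h_V(f_\theta(x))^T\right]+\lambda B=0 .
\]
Taking the Frobenius products of these equations with $A$ and $B$
respectively, and adding, yields
\[
0=\EE[(v-u)\cdot v]+\EE[(u-v)\cdot u]+\lambda\|B\|^2
=\EE\|u-v\|^2+\lambda\|B\|^2 .
\]
Hence $B=0$. The prediction then vanishes for all $\theta$ and $V$, so the
remaining equilibrium equations are $\lambda\theta=0$ and $\lambda V=0$.
Therefore $(\theta,\psi)=(0,0)$.
\hfill\qed

\end{document}
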